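\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Control sets of linear control systems on $\R^n$.\\ The case of general position.}
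\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all control sets, with or without interior, of a linear control system on $\R^n$ whose control range is a polytope in general position. This includes every single-input system with a compact interval as range that satisfies the Kalman condition. For a hyperbolic matrix it suffices that the system be normal, and the control sets with empty interior are then equilibria, periodic orbits and quasi-periodic tori which fill finitely many topological spheres. For an arbitrary matrix the list is explicit except in a case with small divisors, which needs $n\geq5$. There the remaining control sets are identified with the recurrence classes of an explicit flow.
\end{abstract}

\section{Introduction}

Fix real matrices $A$ and $B$ of sizes $n\times n$ and $n\times m$. We study the linear control system (LCS)
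\begin{flalign*}
&&\dot v=Av+Bu,\qquad u\in\Omega,&&\hspace{-1cm}\left(\Sigma_{\R^n}\right)
\end{flalign*}
where $\Omega\subset\R^m$ is compact and convex with nonempty interior. It need not contain the origin.

The control sets of $\Sigma_{\R^n}$ are its maximal regions of approximate controllability. If $0\in\inner\Omega$ and the Kalman condition holds, exactly one of them has interior points, and its structure is classical \cite{CK}, \cite{CSV}, \cite{Sontag}. The chain control set is also known in every dimension \cite{CS}, \cite{CSV}. Much less is known about the other control sets. Ayala, Da Silva and Mamani \cite{ADM} found all of them when $n=2$, $m=1$ and $A$ has nonreal eigenvalues. They discovered that for positive trace there is exactly one more, a periodic orbit. Ayala, Da Silva and Rojas \cite{ADR} then treated real eigenvalues in the plane, where a continuum of one-point control sets can occur. We know of no such classification in higher dimensions.

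The present paper treats arbitrary $n$, $m$ and $A$, under two classical conditions from time-optimal control \cite{LM}, \cite{Pontryagin}. The system is {\it in general position} if $\Omega$ is a polytope and $Bb,ABb,\dots,A^{n-1}Bb$ span $\R^n$ for every edge vector $b$ of $\Omega$. It is {\it normal} if, for every covector $p\neq0$, the function $u\mapsto p\rme^{-tA}Bu$ has only one minimizer in $\Omega$ for almost every $t\in\R$. Our standing assumption is
\begin{itemize}
\item[(H)] the system is in general position, or it is normal and $A$ is hyperbolic.
\end{itemize}
For $m=1$, (H) is just the Kalman condition, which is automatic in \cite{ADM} and assumed in \cite{ADR}. Under (H) we prove the following.

\begin{enumerate}
\item If $A$ is hyperbolic, the control sets with empty interior are tori given by an integral formula. They fill one topological sphere for each positive real part of an eigenvalue. We determine their typical dimension, decide when their number is finite, and count them for $m=1$ (Corollary \ref{hyperbolic}). The periodic orbit of \cite{ADM} is the case in which the sphere is a circle.

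\item For arbitrary $A$, all control sets are given by Theorem \ref{main}. Eigenvalues on the imaginary axis can turn a torus into a continuum of tori, or destroy it by resonance. If equilibria exist only for a vertex of $\Omega$, sums of a torus and a subspace can occur, and the subspace is read off from the sizes of the Jordan blocks (Theorem \ref{vertex}).

\item The list is explicit unless $A$ has both an eigenvalue on the imaginary axis and two eigenvalues with the same positive real part and rationally independent imaginary parts. In particular, it is explicit for $n\leq4$. In the exceptional case we reduce the problem to recurrence for a flow without controls. An example in $\R^5$ shows that the answer then depends on Diophantine properties of the spectrum (Proposition \ref{example}).
\end{enumerate}

Our starting point is the known description of the boundary of the null controllable region by extremal trajectories. See Hu, Lin and Qiu \cite{HLQ}, where periodic extremals in low dimensions already appear. The quasi-periodic dominant part of a switching function is also used in \cite{DOM}, to count switchings. What has to be added is an analysis of trajectories that leave this boundary slightly, since control sets require only approximate reachability. This is Proposition \ref{shadow}.

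\bigskip

{\bf Notations:} Covectors are row vectors. We write $\R^n=V^+\oplus V^0\oplus V^-$ for the unstable, central and stable subspaces of $A$, and accordingly $v=v^++v^0+v^-$ and $B=B^++B^0+B^-$. Thus $A$ is hyperbolic when $V^0=\{0\}$. A covector {\it on} a sum of generalized eigenspaces is one that vanishes on the other generalized eigenspaces. Interiors and boundaries of subsets of $V^{\pm}$ are relative to $V^{\pm}$. The distance from $v$ to a set $X$ is $d(v,X)$, and $c,C$ are positive constants that may change from line to line.

\section{Geometric properties of extremal trajectories}

In this section we construct the tori, and prove that a solution which starts over one of them and ends near the null controllable region must follow an extremal.

Write $A=\Lambda+J+N$ for the real Jordan decomposition. The three parts are polynomials in $A$, with $\Lambda$ diagonalizable over $\R$, $J$ semisimple with imaginary spectrum and $N$ nilpotent. We use an inner product for which $\Lambda$ is symmetric and $J$ is skew-symmetric. Then
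$$G:=\overline{\{\rme^{tJ},\ t\in\R\}}$$
is a torus of isometries commuting with $A$, and the image of every half-line under $t\mapsto\rme^{tJ}$ is dense in $G$. Put
$$W:=V^0\cap\ker N,\qquad E_\lambda:=\{q;\ q\Lambda=\lambda q,\ qN=0\},\qquad E^+:=\bigcup_{\lambda>0}E_\lambda\setminus\{0\}.$$
The dimension $d_\lambda$ of $E_\lambda$ is the sum of the geometric multiplicities of the eigenvalues with real part $\lambda$. Let $\rho_\lambda$ be the dimension of the $\mathbb{Q}$-span of their imaginary parts. By Kronecker's theorem, the restriction of $G$ to $E_\lambda$ is a torus of dimension $\rho_\lambda$.

\begin{lemma}\label{dominant}
For $p\neq0$ and $\epsilon=\pm1$ there are $\lambda\in\R$, an integer $i\geq0$ and $q\in E_\lambda\setminus\{0\}$ with
$$p\rme^{\epsilon tA}=t^i\rme^{\epsilon\lambda t}\left(q\rme^{\epsilon tJ}+o(1)\right)\quad\mbox{as }t\to+\infty.$$
If $p$ vanishes on an $A$-invariant subspace, so does $q$.
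\end{lemma}

\begin{proof}
If $\pi_\lambda$ are the spectral projections of $\Lambda$, then
$$p\rme^{\epsilon tA}=\sum_{\lambda,i}\rme^{\epsilon\lambda t}\frac{(\epsilon t)^i}{i!}\,p\pi_\lambda N^i\rme^{\epsilon tJ}.$$
Among the nonzero terms, maximize first $\epsilon\lambda$ and then $i$, and take $q=\epsilon^ip\pi_\lambda N^i/i!$.
\end{proof}

\bigskip

Let $\UC$ be the set of measurable functions $\bu:\R\to\Omega$, and let $\varphi(t,v,\bu)$ be the solution with initial value $v$. Piecewise constant controls are discussed in Remark \ref{piecewise}.

General position implies normality, because the analytic functions $p\rme^{-tA}Bb$ have isolated zeros. Normality implies the Kalman condition, and for strictly convex $\Omega$ the two are equivalent. Define
$$\xi^+(\bu):=-\int_0^\infty\rme^{-tA}B^+\bu(t)\,dt,\qquad \xi^-(\bu):=\int_{-\infty}^0\rme^{-tA}B^-\bu(t)\,dt.$$
The sets $K^\pm:=\xi^\pm(\UC)$ are compact and convex, and they have nonempty interior by the Kalman condition. Variation of constants gives
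\begin{equation}\label{solution}
\varphi(t,v,\bu)^\pm=\xi^\pm(\bu(t+\cdot))+\rme^{tA}\left(v^\pm-\xi^\pm(\bu)\right).
\end{equation}

For a covector $p\neq0$ on $V^+$, let $p_t:=p\rme^{-tA}$ and let $\bu_p(t)$ be the minimizer of $u\mapsto p_tBu$ in $\Omega$. Set
$$x_p:=\xi^+(\bu_p),\qquad P_p:=\xi^+(\bu_p)+\xi^-(\bu_p).$$
These objects depend only on the ray of $p$, and $\bu_{p_t}=\bu_p(t+\cdot)$. If $p^{(j)}\to p$, uniqueness of the minimizer gives $\bu_{p^{(j)}}\to\bu_p$ almost everywhere. Hence $x_p$ and $P_p$ are continuous in $p$. Moreover,
$$p\left(x_p-\xi^+(\bu)\right)=\int_0^\infty p_tB(\bu(t)-\bu_p(t))\,dt\geq0,$$
with equality only if $\bu=\bu_p$ a.e.\ on $\R^+$. So $x_p$ is the only maximizer of $p$ on $K^+$, and $\partial K^+$ consists of the points $x_p$. Finally, if $v^+=x_p$, then $\varphi(t,v,\bu_p)^+=x_{p_t}$, and for all $t\geq0$ and $\bu\in\UC$,
\begin{equation}\label{gap}
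0\leq\int_0^tp_sB(\bu(s)-\bu_p(s))\,ds=p_t\left(\varphi(t,v,\bu)^+-x_{p_t}\right)\leq|p_t|\,d\left(\varphi(t,v,\bu)^+,K^+\right).
\end{equation}

Suppose that $\chi:G\to\R^n$ is continuous and that $\chi(g)=\chi(g')$ implies $\chi(\rme^{tJ}g)=\chi(\rme^{tJ}g')$ for all $t$. By density, the fibers of $\chi$ are the cosets of a closed subgroup. Hence $\chi(G)$ is homeomorphic to a torus, and the curves $t\mapsto\chi(\rme^{tJ}g)$ form a linear flow on it whose half-orbits are all dense. We call such a set a {\it Kronecker torus}. In dimensions $0$ and $1$ it is a point and a periodic orbit.

For $q\in E^+$, and for $\lambda>0$ with $d_\lambda>0$, define
$$\OC_q:=\{P_{qg},\ g\in G\},\qquad \SC_\lambda:=\{P_q,\ q\in E_\lambda\setminus\{0\}\}.$$

\begin{proposition}\label{spheres}
For a normal system the following hold.
\begin{itemize}
\item[(a)] If $q,r\in E^+$ and $x_q=x_r$, then $\bu_{qg}=\bu_{rg}$ a.e.\ on $\R$ for all $g\in G$. The sets $\OC_q$ are Kronecker tori, and any two are equal or disjoint.
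\item[(b)] $\SC_\lambda$ is homeomorphic to the sphere of dimension $d_\lambda-1$.
\item[(c)] The tori in $\SC_\lambda$ have dimension at most $\rho_\lambda$. Those of dimension $\rho_\lambda$ cover an open and dense subset of $\SC_\lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $\xi^+(\bu_r)$ maximizes $q$, we have $\bu_r=\bu_q$ a.e.\ on $\R^+$. Shifting, $\bu_{q\rme^{-tJ}}=\bu_{r\rme^{-tJ}}$ a.e.\ on $[-t,\infty)$. Now let $t\to\infty$ along a sequence with $\rme^{-tJ}\to g$. The other assertions follow, with $\chi(g)=P_{qg^{-1}}$.

(b) For a nonzero subspace $E\subset E_\lambda$, let $\SC(E):=\{P_q,\ q\in E\setminus\{0\}\}$ and let $\ev:\R^n\to E^*$ be the evaluation map. Then $\ev(K^+)$ is a convex body in $E^*$. Its boundary consists of the maximizers of the nonzero $q\in E$, that is, of the points $\ev(x_q)=\ev(P_q)$. If $\ev(P_q)=\ev(P_r)$, then $qx_r=qx_q$, so $x_r=x_q$, and $P_r=P_q$ by (a). Thus $\ev$ maps the compact set $\SC(E)$ homeomorphically onto a sphere of dimension $\dim E-1$.

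(c) The bound is clear. It is attained at $q\in E_\lambda$ unless $P_{qg}=P_q$ for some $g\in G$ acting nontrivially on $E_\lambda$. In that case, by (a), every $qg^i$ is maximized on $K^+$ at $x_q$, and so is the Ces\`aro limit $\bar q$ of this sequence. If $K^+$ contains a ball with center $y$ and radius $\delta$, then $qg^i(x_q-y)\geq\delta|q|$ for all $i$, so $\bar q\neq0$. Hence $P_q=P_{\bar q}\in\SC(E)$, where $E\neq E_\lambda$ is the fixed space of $g$ in $E_\lambda$.

On each eigenspace of $J^2$, the map $g$ is the identity or has no nonzero fixed vector. So only finitely many $E$ occur. By the proof of (b) and invariance of domain, each such $\SC(E)$ is closed and nowhere dense in $\SC_\lambda$.
\end{proof}

\bigskip

We will use the following inequality twice. If $\Omega$ is a polytope and a linear function $\gamma$ attains its minimum on $\Omega$ at a vertex $a$, then
\begin{equation}\label{edge}
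\gamma(u-a)\geq\min_b|\gamma b|\cdot|u-a|\qquad\mbox{for all }u\in\Omega,
\end{equation}
where $b$ runs over the unit edge vectors. Indeed, $u-a$ is a nonnegative combination of the unit edge vectors leaving $a$, and $\gamma$ is nonnegative on them.

\begin{proposition}\label{shadow}
Assume (H). Let $q\in E^+$, $v^+=x_q$, $t_j\to\infty$ and $\bu_j\in\UC$. Then
$$d\left(\varphi(t_j,v,\bu_j)^+,K^+\right)\to0\quad\implies\quad\varphi(t_j,v,\bu_j)-\varphi(t_j,v,\bu_q)\to0.$$
\end{proposition}

\begin{proof}
It suffices to find, in any subsequence, a further one along which the conclusion holds. So let $q\in E_\lambda$ and assume $q_j:=q\rme^{-t_jJ}\to q'$. Put $v_j:=\varphi(t_j,v,\bu_j)$ and
$$\bw_j(s):=\bu_j(t_j-s)-\bu_q(t_j-s)\quad\mbox{for }0\leq s\leq t_j,$$
with $\bw_j(s):=0$ for $s>t_j$. The difference to be estimated is $\int_0^\infty\rme^{sA}B\bw_j(s)\,ds$. The function $f_j(s):=q_j\rme^{sA}B\bw_j(s)$ is nonnegative, and (\ref{gap}) multiplied by $\rme^{\lambda t_j}$ gives
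\begin{equation}\label{small}
\int_0^\infty f_j(s)\,ds=q_j(v_j^+-x_{q_j})\to0.
\end{equation}

{\bf Step 1:} The unstable component.

The sequence $v_j^+$ is bounded. By (\ref{small}), each of its cluster points is a point of $K^+$ that maximizes $q'$. Hence $v_j^+\to x_{q'}$, which is also the limit of $\varphi(t_j,v,\bu_q)^+=x_{q_j}$.

\medskip

{\bf Step 2:} The stable component.

Passing to a subsequence, $f_j\to0$ a.e. For almost every $s$, the point $\bu_q(t_j-s)=\bu_{q_j}(-s)$ tends to the only minimizer of $q'\rme^{sA}B$. Since $f_j(s)\to0$, every cluster point of $\bu_j(t_j-s)$ is a minimizer too. Thus $\bw_j\to0$ a.e., and $\int_0^\infty\rme^{sA}B^-\bw_j(s)\,ds\to0$ by dominated convergence.

\medskip

{\bf Step 3:} The central component.

If $V^0\neq\{0\}$, the system is in general position. It is enough to prove
\begin{equation}\label{moment}
\int_0^\infty(1+s)^n|\bw_j(s)|\,ds\to0.
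\end{equation}
By (\ref{edge}), $f_j(s)\geq\rme^{\lambda s}m_j(s)|\bw_j(s)|$, where $m_j(s):=\min_b|q_j\rme^{sJ}Bb|$. Let
$$Y_j:=\{s\geq0;\ m_j(s)<\rme^{-\lambda s/2}\}.$$
Outside $Y_j$, the integrand in (\ref{moment}) is at most $Cf_j(s)$.

To measure $Y_j$ we use the Tur\'an--Nazarov inequality \cite{Nazarov}: if $F$ is a linear combination of at most $n$ functions $\rme^{\rmi\mu s}$ with $\mu\in\R$, and $Y$ is a subset of positive measure of a unit interval $I$, then $\sup_I|F|\leq(C/|Y|)^{n-1}\sup_Y|F|$. The functions $F(s)=r\rme^{sJ}Bb$, with $r\in qG$, are nonzero by general position. They form a compact family invariant under translations, so $\sup_I|F|\geq c$ uniformly in $F$ and $I$. Consequently
$$|Y_j\cap[i,i+1]|\leq C\rme^{-\lambda i/(2n)}\qquad\mbox{for all integers }i\geq0\mbox{ and all }j.$$
For an integer $T$, the part of the integral in (\ref{moment}) over $[0,T]$ tends to zero by Step 2. Therefore the upper limit of the whole integral is at most $C\sum_{i\geq T}(2+i)^n\rme^{-\lambda i/(2n)}$. Letting $T\to\infty$ proves (\ref{moment}).
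\end{proof}

\section{Linear control systems on $\R^n$}

Assumption (H) is in force throughout this section. We write $\OC^+(v)$ for the set of points reachable from $v$, and $\OC^-(v)$ for the set of points from which $v$ is reachable.

\begin{definition}\label{control}
A nonempty set $D\subset\R^n$ is a control set if it is maximal among the sets with these two properties:
\begin{itemize}
\item[(a)] from each point of $D$ starts a solution that stays in $D$ for all $t\geq0$;
\item[(b)] $D\subset\overline{\OC^+(v)}$ for each $v\in D$.
\end{itemize}
\end{definition}

Approximate reachability is transitive, so every nonempty set with (a) and (b) lies in a unique control set. Applying (a) for a long time and then (b), we find for any $v,w$ in the same control set
\begin{equation}\label{return}
t_j\to\infty\quad\mbox{and}\quad\bu_j\in\UC\quad\mbox{with}\quad\varphi(t_j,v,\bu_j)\to w.
\end{equation}

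A control set will be called {\it inner} if it is contained in
$$D_0:=\inner K^++V^0+K^-.$$
For $q\in E^+$, consider the cylinder $Z_q:=\OC_q+V^0$, which is disjoint from $D_0$. By (\ref{solution}) and Proposition \ref{spheres}(a), the formula
$$\psi_t(P_r+z):=\varphi(t,P_r+z,\bu_r),\qquad r\in qG,\ z\in V^0,$$
defines a continuous flow on $Z_q$ that covers the linear flow on $\OC_q$. We denote its forward limit sets by $\omega(v)$. The {\it recurrence class} of a point $v\in\omega(v)$ is
$$[v]:=\{w\in\omega(v);\ v\in\omega(w)\}.$$

\begin{lemma}\label{location}
A control set $D$ that is not inner lies in some $Z_q$, and $w\in\omega(v)$ for all $v,w\in D$.
\end{lemma}

\begin{proof}
Let $v\in D$ and use (\ref{return}) with $w=v$. By (\ref{solution}), $v^+-\xi^+(\bu_j)\to0$ and $\xi^-(\bu_j(t_j+\cdot))\to v^-$. Hence $D\subset K^++V^0+K^-$.

Since $D$ is not inner, we may choose $v$ with $v^+=x_p$ for some $p$. By Lemma \ref{dominant}, a subsequence of $p_{t_j}/|p_{t_j}|$ tends to some $q\in E^+$. Dividing (\ref{gap}) by $|p_{t_j}|$ and passing to the limit, we get $q(v^+-x_q)\geq0$. Thus $v^+=x_q$.

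For any $w\in D$, (\ref{return}) and Proposition \ref{shadow} now give $t_j\to\infty$ with $\varphi(t_j,v,\bu_q)\to w$. By (\ref{solution}), $w^++w^-=\lim P_{q\rme^{-t_jJ}}$, so $D\subset Z_q$. The same application of Proposition \ref{shadow}, starting from an arbitrary point $P_r+z$ of $D$, proves the last assertion.
\end{proof}

\subsection{The inner control sets}

These depend on the position of the set of equilibrium controls
$$\Omega_0:=\{u\in\Omega;\ Bu\in\im A\}.$$
If $Av_0+Bu_0=0$, the substitution $(v,u)\mapsto(v-v_0,u-u_0)$ preserves (H) and translates $K^\pm$ by $-v_0^\pm$. We may therefore move any equilibrium to $(0,0)$.

\subsubsection{The cases $\Omega_0=\emptyset$ and $\Omega_0\cap\inner\Omega\neq\emptyset$}

The second of these cases is the classical one. It always occurs if $\det A\neq0$.

\begin{proposition}\label{classical}
If $\Omega_0=\emptyset$, there is no control set. If $\Omega_0$ meets $\inner\Omega$, then $D_0$ is a control set, and hence the only inner one.
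\end{proposition}

\begin{proof}
If $\Omega_0=\emptyset$, separate the origin from the closed convex set $\im A+B\Omega$. This gives $\ell$ with $\ell A=0$ and $\ell B\geq1$ on $\Omega$. Then $\ell\varphi(t,v,\bu)\geq\ell v+t$, which excludes (\ref{return}).

In the other case we may assume $0\in\inner\Omega$. By \cite[Corollary 3.6.7]{Sontag} and \cite[Theorem 2.16]{CSV}, the Kalman condition gives open convex sets $C^\pm\subset V^\pm$ such that
$$\OC^-(0)=C^++V^0+V^-,\qquad\OC^+(0)=V^++V^0+C^-,$$
and $C^++V^0+\overline{C^-}$ is a control set. Projecting, we see that $C^\pm$ consists of the points $\xi^\pm(\bu)$ with $\bu$ compactly supported. Hence $\overline{C^\pm}=K^\pm$ and $C^+=\inner K^+$.
\end{proof}

\subsubsection{The case $\emptyset\neq\Omega_0\subset\partial\Omega$}

For $n=2$ and $m=1$, all control sets are points in this case \cite{ADR}. In higher dimensions, controls that differ very little in $L^1$ from the equilibrium control can still move the state along long Jordan chains.

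\begin{theorem}\label{vertex}
Assume (H) and $\emptyset\neq\Omega_0\subset\partial\Omega$. Then $\Omega_0$ consists of a vertex $u_0$. Let $Av_0+Bu_0=0$ and let $k$ be the algebraic multiplicity of the eigenvalue $0$.
\begin{enumerate}
\item If $v_0^+\in\partial K^+$, there is no inner control set.
\item If $v_0^+\in\inner K^+$, in particular if $V^+=\{0\}$, all control sets are inner, and they are the sets
$$v_0+Gy+N^kV^0,\qquad y\in W.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\det A=0$, so the system is in general position. In particular $A$ has a cyclic vector, and the eigenvalue $0$ has a single Jordan block. Choose covectors $\ell=\ell_0\neq0,\ell_1,\dots,\ell_{k-1}$ with $\ell A=0$ and $\ell_iA=\ell_{i-1}$. Then $\Omega_0=\Omega\cap\ker\ell B$, and we may assume $\ell B>0$ on $\inner\Omega$. General position gives $\ell Bb\neq0$ for every edge vector, so the face $\Omega_0$ is a vertex. After translating, $u_0=0$ and $v_0=0$, and (\ref{edge}) yields
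\begin{equation}\label{positive}
\ell Bu\geq c|u|\qquad\mbox{for all }u\in\Omega.
\end{equation}
Put $L:=N^kV^0$. Let $D$ be a control set and $v,w\in D$. For a sequence as in (\ref{return}), write
$$\bw_j(s):=\bu_j(t_j-s),\qquad I_{i,j}:=\int_0^{t_j}(1+s)^i|\bw_j(s)|\,ds.$$

{\bf Step 1:} For $0\leq i\leq k-1$, the covectors $\ell_0,\dots,\ell_{i-1}$ vanish on $D$, the covector $\ell_i$ is constant on $D$, and $I_{i,j}\to0$ for every such sequence.

By (\ref{positive}), $\ell$ is nondecreasing along solutions, so $\ell w\geq\ell v$. Exchanging $v$ and $w$ gives equality, and then $I_{0,j}\to0$. If the claim holds for some $i<k-1$, then
$$\ell_{i+1}\varphi(t_j,v,\bu_j)=\ell_{i+1}v+t_j\ell_iv+\int_0^{t_j}\frac{s^{i+1}}{(i+1)!}\,\ell B\bw_j(s)\,ds+O(I_{i,j}).$$
The integral is $O(t_jI_{i,j})=o(t_j)$, so $\ell_iv=0$. The integral therefore tends to $\ell_{i+1}w-\ell_{i+1}v$, which must be nonnegative. By symmetry this limit is zero, and (\ref{positive}) gives $I_{i+1,j}\to0$.

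\medskip

{\bf Step 2:} $D\subset Gy+L$ for some $y\in W$.

Since $I_{0,j}\to0$,
$$v^+=-\lim_j\int_0^{t_j}\rme^{-sA}B^+\bu_j(s)\,ds=0,\qquad w^-=\lim_j\int_0^{t_j}\rme^{sA}B^-\bw_j(s)\,ds=0.$$
Hence $D\subset V^0$, which already proves item 1. Let $\Delta_j:=\int_0^{t_j}\rme^{sJ}\rme^{sN}B^0\bw_j(s)\,ds$, so that $\rme^{t_jA}v+\Delta_j\to w$. The subspaces $L$ and $NL$ are $G$-invariant. Expanding $\rme^{sN}$ gives
$$d(\Delta_j,L)\leq CI_{k-1,j}\to0,\qquad d(\Delta_j,NL)\leq C(1+t_j)I_{k-1,j}=o(t_j).$$
By the second estimate, the polynomial $t\mapsto\rme^{tN}v$, taken modulo $NL$, is $o(t_j)$ at the times $t_j$. It is therefore constant, and $Nv\in NL$. So $v\in y+L$ for some $y\in W$. By the first estimate, $d(w-\rme^{t_jJ}y,L)\to0$, and hence $w\in Gy+L$.

\medskip

From now on $0\in\inner K^+$. Split $V^0=V'\oplus V''$, where $V'=\ker A^k$ and $V''$ belongs to the nonzero imaginary eigenvalues. Note that $L=N^kV''$. Decompose covectors accordingly as $r=r^++r'+r''+r^-$, and put $h(r):=\max_{u\in\Omega}rBu\geq0$.

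\medskip

{\bf Step 3:} There is $T\geq1$ such that, for all covectors $r$,
\begin{equation}\label{lower}
\int_0^Th(r\rme^{sA})\,ds\geq c|r''|-C(|r'|+|r^-|).
\end{equation}

Suppose that a covector $r\neq0$ on $V^+\oplus V''$ satisfies $h(r\rme^{sA})=0$ for all $s\geq0$. Lemma \ref{dominant} gives a nonzero $q\in E_\lambda$ on $V^+\oplus V''$ with $h(q\rme^{sJ})\to0$. Hence $h=0$ on $qG$. If $\lambda>0$, this implies $q\geq0$ on $K^+$, contradicting $0\in\inner K^+$. If $\lambda=0$, then for each $u\in\Omega$ the trigonometric polynomial $q\rme^{sJ}Bu$ is nonpositive and has mean zero. It thus vanishes, contradicting the Kalman condition.

By compactness of the unit sphere, there is $T$ such that the left side of (\ref{lower}) is at least $c|r|$ for all $r$ on $V^+\oplus V''$. As this side is Lipschitz in $r$, (\ref{lower}) follows.

\medskip

{\bf Step 4:} Each set $Gy+L$, $y\in W$, satisfies (a) and (b).

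Property (a) holds with the zero control. For (b), let $R_t$ be the compact convex set of points reachable from $0$ at time $t$. Its support function is $h_t(p)=\int_0^th(p\rme^{sA})\,ds$. Let $|p|=1$ and $t\geq2T$. Apply (\ref{lower}) to $r=p\rme^{\sigma A}$ and integrate over $\sigma\in[0,t/2]$. This gives
$$Th_t(p)+Ct^k\geq c\int_0^{t/2}|p''\rme^{\sigma N}|\,d\sigma\geq c\,tM,\qquad M:=\sum_{i<n}t^i|p''N^i|.$$
The last inequality comes from the substitution $\sigma=t\theta$ and the equivalence of norms on polynomials in $\theta$ of degree less than $n$. On the other hand, for fixed $x,\tilde x\in N^kV''$, expanding $\rme^{tN}$ gives $|p(\tilde x-\rme^{tA}x)|\leq Ct^{-k}M$. Therefore, for large $t$ and uniformly in $p$,
$$p(\tilde x-\rme^{tA}x)\leq Ct^{-k-1}h_t(p)+C/t\leq h_t(p)+C/t.$$
This means that $d(\tilde x,\rme^{tA}x+R_t)\leq C/t$. Given $g,\tilde g\in G$, let $t\to\infty$ along a sequence with $\rme^{tJ}g\to\tilde g$. We obtain $\tilde gy+\tilde x\in\overline{\OC^+(gy+x)}$.

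\medskip

Any two of the sets $Gy+L$ are equal or disjoint, so Steps 2 and 4 prove item 2.
\end{proof}

\subsection{All the control sets of a LCS}

We come to the main result. The proof of item 1 adapts the minimal set argument of Gottschalk and Hedlund \cite[Theorem 14.11]{GH}, and that of item 3 uses an argument of Massera \cite{Massera}.

\begin{theorem}\label{main}
Assume (H). The control sets of $\Sigma_{\R^n}$ are the inner ones, listed in Proposition \ref{classical} and Theorem \ref{vertex}, and the recurrence classes of $\psi$ in the cylinders $Z_q$, $q\in E^+$. The latter are governed by the equation
\begin{equation}\label{central}
\dot z=Az+B^0\bu_q(t),\qquad z\in V^0,
\end{equation}
in the following way.
\begin{enumerate}
\item If (\ref{central}) has a solution $z$ bounded on $\R^+$, the control sets in $Z_q$ are the closures of the $\psi$-orbits through the points $P_q+z(0)+y$, $y\in W$. Each is a Kronecker torus.
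\item If there is no such solution, every control set in $Z_q$ is unbounded.
\item If $\dim\OC_q\leq1$, in particular if $q\in E_\lambda$ and $\rho_\lambda\leq1$, then $\bu_q$ has a period $\tau>0$. If
\begin{equation}\label{resonance}
\int_0^\tau\ell\rme^{-tA}B\bu_q(t)\,dt=0\quad\mbox{for every covector $\ell$ on $V^0$ with }\ell\rme^{\tau A}=\ell,
\end{equation}
then item 1 applies with a $\tau$-periodic $z$. Otherwise $Z_q$ contains no control set.
\end{enumerate}
\end{theorem}

\begin{proof}
A recurrence class $[v]$ is $\psi$-invariant, and $w'\in\omega(v)\subset\omega(w)$ for all $w,w'\in[v]$. So it satisfies (a) and (b), and it lies in a control set that is not inner. By Lemma \ref{location}, such a control set is contained in the recurrence class of each of its points. These two facts prove the first assertion.

1. Put $\chi(g):=P_{qg^{-1}}$ and lift $\psi$ to the flow
$$\Psi_t(g,x):=\left(\rme^{tJ}g,\ \psi_t(\chi(g)+x)^0\right)\quad\mbox{on }G\times V^0.$$
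It has a bounded forward orbit, hence a compact minimal set $X$, and $X$ projects onto $G$. Suppose that $(g,x)$ and $(g,x+gy)$ both belong to $X$. Then $\rme^{tA}y$ is bounded, so $y\in W$. The map $(g',x')\mapsto(g',x'+g'y)$ then commutes with $\Psi$. It sends $X$ to a minimal set meeting $X$, hence to $X$ itself. Iterating it, we get $y=0$ by compactness. Therefore $X$ is the graph of a continuous map $\zeta:G\to V^0$.

Every point of $Z_q$ has the form $\chi_y(g):=\chi(g)+\zeta(g)+gy$ with $y\in V^0$, and
$$\psi_t(\chi_y(g))=\chi_{\rme^{tN}y}(\rme^{tJ}g).$$
If $Ny\neq0$, this tends to infinity. If $y\in W$, the formula shows that $\chi_y(G)$ is a Kronecker torus, and thus the recurrence class of each of its points. Finally, $\zeta(\rme^{tJ})$ is a bounded solution of (\ref{central}), so $z(0)-\zeta(I)\in W$. Hence the points $\chi_y(I)$, $y\in W$, are the points in the statement.

2. If $[v]$ is bounded, then $\omega(v)$ is compact and invariant, so it projects onto $\OC_q$. A point of $\omega(v)$ over $P_q$ yields a bounded solution of (\ref{central}).

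3. The flow on $\OC_q$ has a period $\tau$, and so has $\bu_q$ by Proposition \ref{spheres}(a). The period map of (\ref{central}) is
$$z\mapsto\rme^{\tau A}z+a,\qquad a:=\int_0^\tau\rme^{(\tau-t)A}B^0\bu_q(t)\,dt.$$
It has a fixed point exactly when (\ref{resonance}) holds. Otherwise there is $\ell$ with $\ell\rme^{\tau A}=\ell$ and $\ell a=1$. Then $\ell z(i\tau)=\ell z(0)+i$ for every solution. Since $|z(i\tau)|\leq C(1+|z(t)|)$ for $t\in[i\tau,(i+1)\tau]$, every solution tends to infinity. Each $\psi$-orbit passes over $P_q$, so no point of $Z_q$ is recurrent.
\end{proof}

\bigskip

For hyperbolic matrices the answer takes a simple form.

\begin{corollary}\label{hyperbolic}
Let the system be normal and $A$ hyperbolic.
\begin{enumerate}
\item The control sets are $\inner K^++K^-$ and the tori $\OC_q$, $q\in E^+$. These tori fill the spheres $\SC_\lambda$, $\lambda>0$, as described in Proposition \ref{spheres}.
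\item Their number is finite if and only if, for each $\lambda>0$, either $d_\lambda\leq1$ or $(d_\lambda,\rho_\lambda)=(2,1)$. Otherwise there is a continuum of them.
\item Let $m=1$, $\Omega=[u^-,u^+]$ and $v(u):=-uA^{-1}B$. The number of control sets is finite if and only if any two eigenvalues with the same positive real part are equal or conjugate. It then equals
$$1+2\kappa+\nu.$$
Here $\kappa=1$ if $A$ has a positive real eigenvalue and $\kappa=0$ otherwise, and $\nu$ is the number of distinct $\mu>0$ that are imaginary parts of eigenvalues with positive real part. If $\kappa=1$, the points $v(u^\pm)$ are control sets. Each $\mu$ contributes the periodic orbit formed by the two arcs $\varphi([0,\pi/\mu],P^\pm_\mu,u^\mp)$, where
$$P_\mu^\pm:=\left(I+\rme^{\frac{\pi}{\mu}A}\right)^{-1}\left(v(u^\pm)+\rme^{\frac{\pi}{\mu}A}v(u^\mp)\right).$$
\end{enumerate}
\end{corollary}

\begin{proof}
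1. This is Theorem \ref{main} with $V^0=\{0\}$ and $\Omega_0=\Omega$.

2. If $d_\lambda=1$, then $\SC_\lambda$ has two points. If $d_\lambda\geq2$, the tori in $\SC_\lambda$ are the orbits of the continuous action $g\cdot P_q:=P_{qg^{-1}}$ on a connected sphere. The orbit space is compact, connected and metrizable, so it is a point or has the cardinality of the continuum. If it is a point, the sphere is a torus, which forces $(d_\lambda,\rho_\lambda)=(2,1)$. Conversely, for these values $G$ is transitive on the rays of $E_\lambda$.

3. All geometric multiplicities are one, so the criterion follows from item 2. For a real eigenvalue, the controls $\bu_q$ are the constants $u^\pm$, and $P_q=v(u^\pm)$. For a pair $\lambda\pm\rmi\mu$, the function $q\rme^{-tJ}B$ is a nonzero sinusoid, so $\bu_q$ alternates between $u^-$ and $u^+$ at intervals of length $\pi/\mu$. By (\ref{solution}), $\OC_q$ is the orbit of the only solution for this control that is bounded on $\R$. From $\varphi(t,v,u)=\rme^{tA}(v-v(u))+v(u)$ we get $\varphi(\pi/\mu,P^\pm_\mu,u^\mp)=P_\mu^\mp$, which identifies this solution. It does not depend on $\lambda$. By Proposition \ref{spheres}(a), the orbits for different $\mu$ differ from each other and from the two equilibria.
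\end{proof}

\begin{remark}
Let $n=2$ and $m=1$, with eigenvalues $\lambda\pm\rmi\mu$, $\mu>0$. The control sets are $K^-$ if $\lambda<0$, the plane if $\lambda=0$, and $\inner K^+$ together with $\SC_\lambda=\partial K^+$ if $\lambda>0$. Since $\rme^{\pi A/\mu}=-\rme^{\pi\lambda/\mu}I$, the points $P^\pm_\mu$ are the switching points found in \cite{ADM}. For $\lambda<0$, time reversal shows that the same orbit bounds $K^-$. For a planar saddle we obtain three control sets, so the uniqueness in \cite[Theorem 3.6]{ADR} is to be understood among those with nonempty interior.
\end{remark}

\section{Remarks on small divisors and on the hypotheses}

Items 1 and 3 of Theorem \ref{main} settle every cylinder unless $V^0\neq\{0\}$ and $\rho_\lambda\geq2$ for some $\lambda>0$. This requires $n\geq5$. We show that in dimension five the control sets in a cylinder can indeed fail to be tori.

Let $\alpha\in(0,1)$ be irrational, $m=1$ and $\Omega=[-1,1]$. Let $(A,B)$ be a controllable pair on $\R^5$ with eigenvalues
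$$0,\qquad1\pm\rmi(1+\alpha),\qquad1\pm\rmi(1-\alpha).$$
The functions $q\rme^{-tJ}B$, $q\in E_1$, fill the four-dimensional space of real trigonometric polynomials with frequencies $1\pm\alpha$. Choose $q$ with $q\rme^{-tJ}B=-\sin t\,\sin\alpha t$.

\begin{proposition}\label{example}
The torus $\OC_q$ has dimension two. For almost every $\alpha$, the cylinder $Z_q$ is a union of control sets which are two-dimensional tori. For $\alpha=\sum_{i\geq1}3^{-i!}$, it contains a control set $D$ such that both $D$ and $Z_q\setminus D$ are dense in $Z_q$.
\end{proposition}

\begin{proof}
Let $\sigma(t):=\operatorname{sign}\sin t$. The control $\bu_q(t)=\sigma(t)\sigma(\alpha t)$ has nonzero Fourier--Bohr coefficients at the incommensurable frequencies $1\pm\alpha$. So it is not periodic, and $\dim\OC_q=\dim G=2$.

Identify $V^0$ with $\R$ so that $B^0=1$. The covectors in $qG$ correspond to the functions $-\sin(t+a)\sin(\alpha t+\theta)$. Hence $\psi$ is a factor, by a map preserving $z$, of the flow
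$$\dot a=1,\qquad\dot\theta=\alpha,\qquad\dot z=\sigma(a)\sigma(\theta),$$
where $a$ and $\theta$ are taken modulo $2\pi$. The return map to $a=0$ is
$$(\theta,z)\mapsto(\theta+2\pi\alpha,\ z+f(\theta)),\qquad f(\theta):=\int_0^{2\pi}\sigma(t)\sigma(\alpha t+\theta)\,dt.$$
The function $f$ is continuous, its Fourier coefficients of even order vanish, and
$$|\hat f(l)|=\frac{2\,|\rme^{\rmi\pi l\alpha}-1|^2}{\pi\alpha l^2}\qquad\mbox{for odd }l.$$
So the formal solution of $F(\theta+2\pi\alpha)-F(\theta)=f(\theta)$ satisfies
$$|\hat F(l)|=\frac{2\,|\tan(\pi l\alpha/2)|}{\pi\alpha l^2}\qquad\mbox{for odd }l.$$
Since $\sum_{l\geq1}\int_0^1\left(l^{-2}|\tan(\pi l\alpha/2)|\right)^{2/3}d\alpha<\infty$, these coefficients are summable for almost every $\alpha$. Then $F$ is continuous and the solutions of (\ref{central}) are bounded. Item 1 of Theorem \ref{main} applies with $W=V^0$. The resulting tori fill $Z_q$, and they have dimension two because they are quotients of $G$ that project onto $\OC_q$.

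Now let $\alpha=\sum3^{-i!}$. For odd $i$ and $l=3^{i!}$, the number $l\alpha$ is within $2l^{-i}$ of an odd integer. Thus $\hat F$ is unbounded, and there is no continuous solution $F$. Over an irrational rotation, a continuous function with mean zero that is not a continuous coboundary defines a cylinder map with a dense orbit (\cite[Chapter 14]{GH}, \cite[Theorem 1]{LeMe}). As the cylinder has no isolated points, some forward limit set is then the whole cylinder. Therefore
$$D:=\{v\in Z_q;\ \omega(v)=Z_q\}$$
is a dense recurrence class, and it is a control set by Theorem \ref{main}.

Along the orbit of some $v\in D$, choose $t_j\to\infty$ with $z(t_j)\to+\infty$, and let $s_j$ be the last zero of $z$ before $t_j$. Since $|\dot z|\leq1$, we have $t_j-s_j\to\infty$. So a cluster point of $\psi_{s_j}(v)$ has its forward orbit in $\{z\geq0\}$, and it does not belong to $D$. The set $Z_q\setminus D$ is thus nonempty. It is invariant under $\psi$ and under translations along $V^0$, hence dense.
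\end{proof}

\begin{remark}\label{piecewise}
For systems in general position, the results also hold for the piecewise constant controls used in \cite{ADM}. By density, these give the same sets $\overline{\OC^+(v)}$, so only property (a) has to be checked. The controls $\bu_q$ are piecewise constant, and a constant control serves in Theorem \ref{vertex}. In $D_0$ one approximates a suitable control on successive unit intervals, using that $\inner K^+$ is open and $K^-$ is positively invariant.
\end{remark}

\begin{remark}
For $m\geq2$, normality cannot be replaced by the Kalman condition in Corollary \ref{hyperbolic}. The planar system $\dot v=v+u$, $u\in[-1,1]^2$, is a product of two scalar systems with control sets $\{-1\}$, $(-1,1)$ and $\{1\}$. All points of these sets are equilibria, so the control sets of the planar system are the nine products. Four of them are open segments. Systems that do not satisfy (H) are not classified here.
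\end{remark}

\begin{thebibliography}{99}

\bibitem{ADM} V. Ayala, A. Da Silva and E. Mamani, {\it Control sets of linear control systems on $\R^2$. The complex case}, arXiv:2205.01808.

\bibitem{ADR} V. Ayala, A. Da Silva and A. F. P. Rojas, {\it Control sets of linear control systems on $\R^2$. The real case}, arXiv:2402.18269.

\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}, Birkh\"auser, 2000.

\bibitem{CS} F. Colonius and A. J. Santana, {\it Global controllability properties of linear control systems}, arXiv:2505.01063.

\bibitem{CSV} F. Colonius, A. J. Santana and E. C. Viscovini, {\it Chain controllability of linear control systems}, arXiv:2312.14595.

\bibitem{DOM} O. Dalin, A. Ovseevich and M. Margaliot, {\it On the asymptotic switching density in time-optimal control of linear systems}, arXiv:2609.07431.

\bibitem{GH} W. H. Gottschalk and G. A. Hedlund, {\it Topological Dynamics}, AMS Colloquium Publications 36, 1955.

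\bibitem{HLQ} T. Hu, Z. Lin and L. Qiu, {\it An explicit description of null controllable regions of linear systems with saturating actuators}, Systems Control Lett. 47 (2002), 65--78.

\bibitem{LM} E. B. Lee and L. Markus, {\it Foundations of Optimal Control Theory}, Wiley, 1967.

\bibitem{LeMe} M. Lema\'nczyk and M. K. Mentzen, {\it Topological ergodicity of real cocycles over minimal rotations}, Monatsh. Math. 134 (2002), 227--246.

\bibitem{Massera} J. L. Massera, {\it The existence of periodic solutions of systems of differential equations}, Duke Math. J. 17 (1950), 457--475.

\bibitem{Nazarov} F. L. Nazarov, {\it Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, Algebra i Analiz 5 (1993), no.~4, 3--66.

\bibitem{Pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, {\it The Mathematical Theory of Optimal Processes}, Interscience, 1962.

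\bibitem{Sontag} E. D. Sontag, {\it Mathematical Control Theory}, 2nd ed., Springer, 1998.

\end{thebibliography}

\end{document}
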